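# A SUPERLINEARLY CONVERGENT NEWTON-LIKE METHOD FOR SUBANALYTIC MONOTONE INCLUSIONS, WITHOUT NONDEGENERACY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We discretize the regularized Newton dynamic of Attouch and Svaiter with time steps that eventually grow geometrically. For every maximal monotone operator on $\mathbb R^n$ with a subanalytic graph and a zero, the resulting method reaches distance $\varepsilon$ from a zero with $O(\log\log(1/\varepsilon))$ evaluations of the resolvent and of a generalized Jacobian. Arithmetic is exact, and the constant depends on the problem. No nonsingularity, error bound, strict complementarity or uniqueness is assumed, and the method uses no constant of the problem. A version that takes a growing number of Newton steps in parallel has R-order $1+\gamma$ per round, where $\gamma$ is the order of semismoothness of the resolvent. In particular, it has R-order two on every semidefinite program with a Karush–Kuhn–Tucker pair. A randomized variant attains the same rates almost surely with resolvent evaluations only. On any Hilbert space, the method converges strongly whenever a zero exists. No deterministic method achieves the $\log\log$ bound if subanalyticity is replaced by $C^\infty$ smoothness of the resolvent.

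**2020 Mathematics Subject Classification:** 47J25, 49M15, 65K15, 90C22, 90C53, 32B20.

**Keywords:** Maximal monotone operators, regularized Newton dynamic, semismooth Newton method, superlinear convergence, subanalytic sets, extrapolation, semidefinite programming.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $T:H\rightrightarrows H$ is maximal monotone. We ask how fast a Newton-like method can solve

$$0\in Tx, \tag{1}$$

and we write $S$ for the set of solutions.

For smooth $T$, Newton's method converges quadratically near a solution at which $T'$ is invertible. At a singular solution this is lost, and Levenberg–Marquardt regularization does not restore it. For $T(x)=x^3$, the step

$$x^+=x-(T'(x)+\lambda I)^{-1}T(x)$$

satisfies $|x^+|\ge\frac23|x|$, whatever $\lambda\ge0$ is chosen. For multivalued $T$, there is not even a derivative to invert.

Attouch and Svaiter [2] overcame both difficulties in continuous time, with the system

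$$v(t)\in T(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0. \tag{2}$$

For $\lambda(t)=e^{-t}$ and any $T$ with a zero, they obtained $\|v(t)\|=O(e^{-t})$, which is the decay of the continuous Newton method. With bounded time steps, this estimate can only yield linear convergence. Quadratic convergence corresponds to doubling $t$ at each iteration.

We show that $t$ can be multiplied by a fixed factor at each iteration, at bounded cost, when $H=\mathbb R^n$, the graph of $T$ is subanalytic and $S\neq\emptyset$. This class contains all solvable semialgebraic monotone inclusions, however degenerate. The main result is Theorem 5.2:

- Accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ Newton steps.
- If a growing number of independent Newton steps is allowed in each round, the R-order is $1+\gamma$, where $\gamma$ is the order of semismoothness of the resolvent. This is the order that the semismooth Newton method is known to have at nonsingular solutions.

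The proof sets two estimates against each other. Around the trajectory at time $t$, Newton's method converges in a ball of radius $e^{-Nt}$, for some fixed $N$. On the other hand, the trajectory is a convergent sum of exponentials. It can therefore be predicted from time $t$ to time $2t$ with error $e^{-Mt}$, for $M$ as large as we wish. The prediction uses a linear recurrence fitted to computed points, so the exponents need not be known.

The paper is organized as follows. Section 2 defines the algorithm, and Section 3 proves its global convergence. Section 4 proves the fast rates under two conditions on the trajectory. Section 5 verifies these conditions for subanalytic operators, and for analytic Fredholm problems in Hilbert space. Section 6 removes the Jacobians. Section 7 shows that smoothness alone is not enough. Section 8 treats conic and semidefinite programming.

Superlinear convergence of nonsmooth Newton methods has been obtained under regularity of the generalized derivative [18, 10], under a local error bound [26, 27], or under a Hölder error bound with a large enough exponent [15]. Such methods have been applied to the residuals of splitting schemes in [1, 25]. Bolte, Daniilidis and Lewis [4] proved that locally Lipschitz subanalytic maps are semismooth, but their Newton theorem still needs invertible Jacobians. For semidefinite programming, error bounds may have arbitrarily small exponents [23], and the classical superlinear results for interior-point methods assume strict complementarity [13]. With semialgebraicity alone, the rates proved in [5] for fixed-point iterations are sublinear. Optimal worst-case bounds over classes of smooth operators are polynomial in $1/\varepsilon$ [11]. We know of no earlier superlinear convergence theorem that covers all solvable semialgebraic monotone inclusions, or all semidefinite programs with a Karush–Kuhn–Tucker pair.

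Several ingredients come from earlier work. Extrapolation along a Puiseux expansion underlies the power series method of Morgan, Sommese and Wampler [16] for singular analytic systems. Square-root expansions give superlinear interior-point methods for degenerate linear complementarity problems [22]. Basu and Mohammad-Nezhad [3] studied the Puiseux reparametrization of the semidefinite central path. Fitting a linear recurrence goes back to Prony and Shanks [20]; its regularized form appears in [19], and its use for predicting splitting iterations in [17]. What we add is a semismoothness estimate that is uniform along the trajectory, a prediction estimate that is uniform in the order of the recurrence, and a scheme that combines them without knowledge of the problem.

Our fast rates are asymptotic and assume exact arithmetic. We do not estimate the number of steps that precede the fast regime, except through the general bound of Section 3.

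## 2 The trajectory and its discretization

### 2.1 The trajectory in Minty's variable

Set $J=(I+T)^{-1}$ and $F=I-J$. Both maps are firmly nonexpansive, $z\mapsto(Jz,Fz)$ parametrizes the graph of $T$, and $F^{-1}(0)=S$; see [14, 6]. The closure of the range of $T$ is convex [6]. We denote its element of least norm by $v^*$.

Fix a starting point $a\in H$. When $S\ne\emptyset$, let $x^*$ be the projection of $a$ onto $S$, and let $D=\|a-x^*\|$. For $0<\lambda\le1$, define

$$G_\lambda(z)=(1-\lambda)Fz+\lambda(z-a).$$

**Lemma 2.1.** *The following properties hold.*

*i) The map $I-G_\lambda$ is a contraction with ratio $1-\lambda$. Its fixed point $\zeta(\lambda)$ satisfies*

$$\lambda\|z-\zeta(\lambda)\|\le\|G_\lambda(z)\|\le\|z-\zeta(\lambda)\|\qquad\text{for all }z\in H. \tag{3}$$

*ii) The pair $(x,v)=(J\zeta(\lambda),F\zeta(\lambda))$ satisfies $v+\lambda(x-a)=0$ and $(1-\lambda)v=\lambda(a-\zeta(\lambda))$.*

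*iii) If $S\neq\emptyset$, then $\|\zeta(\lambda)-a\|\le D$, $\|F\zeta(\lambda)\|\le\lambda D$, and $\zeta(\lambda)\to x^*$ strongly as $\lambda\to0$.*

*iv) In all cases, $F\zeta(\lambda)\to v^*$ strongly as $\lambda\to0$.*

*Proof.* We have $z-G_\lambda(z)=\lambda a+(1-\lambda)Jz$. Moreover, $G_\lambda$ is nonexpansive and $\lambda$-strongly monotone. This gives i). Item ii) restates $G_\lambda(\zeta(\lambda))=0$, since $\zeta(\lambda)=x+v$.

By ii), $x=(I+\lambda^{-1}T)^{-1}a$. It is classical that $\|x-a\|\le D$ and $x\to x^*$; see [2, Proposition 7.1] and [7]. Since $v=\lambda(a-x)$ and $\zeta(\lambda)-a=(1-\lambda)(x-a)$, item iii) follows.

For $w\in Ty$, monotonicity and $x=a-v/\lambda$ give

$$\|v\|^2\le\langle w,v\rangle+\lambda\langle v-w,a-y\rangle .$$

Hence $v$ is bounded and $\limsup_{\lambda\to0}\|v\|\le\|w\|$. Thus $v$ is a minimizing family for the norm on a closed convex set, which proves iv). □

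By ii), $t\mapsto(J\zeta(e^{-t}),F\zeta(e^{-t}))$ is the trajectory of (2) with $\lambda(t)=e^{-t}$ that starts at $(Ja,Fa)$; see [2, Section 7]. We sample it at the times $i\log 2$, and write

$$\lambda_i=2^{-i},\qquad G_i=G_{\lambda_i},\qquad \zeta_i=\zeta(\lambda_i).$$

For each $z$, we suppose given a bounded monotone linear operator $W(z)$ on $H$. In $\mathbb R^n$, we take any element of the Clarke generalized Jacobian $\partial F(z)$; all such elements are monotone and have norm at most one. The *Newton step* at index $i$ is

$$\mathcal N_i(z)=z-\big((1-\lambda_i)W(z)+\lambda_iI\big)^{-1}G_i(z). \tag{4}$$

The inverse exists and has norm at most $2^i$. For smooth $T$ and $W=F'$, the linear system in (4) is equivalent to one with the Levenberg–Marquardt matrix $T'(Jz)+\lambda_iI$.

### 2.2 The algorithm

For a real polynomial $P(y)=\sum_lp_ly^l$ and a sequence $u=(u_i)$ in $H$, write

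$$P[u]_i=\sum_lp_lu_{i+l},\qquad |P|=\sum_l|p_l|.$$

Then $P[Q[u]]=(PQ)[u]$ and $|PQ|\le|P|\,|Q|$.

**Definition 2.2.** *Let $k,M$ be positive integers with $4M^2\le k$. A block of type $(k,M)$ is a family of points $z_i\in H$, indexed by $k-2M^2<i\le k$. Its level is $k$, and its defect is*

$$\eta=\max_i2^i\|G_i(z_i)\|.$$

*The block is admissible if $\eta\le2^{-(M+1)k}$.*

By (3), $\|z_i-\zeta_i\|\le\eta$. An admissible block of any type can be computed by the *contraction procedure*: for each $i$, iterate $z\leftarrow z-G_i(z)$ from $z=a$ until $2^i\|G_i(z)\|\le2^{-(M+1)k}$.

The algorithm has a *sequential* and a *parallel* version. Both start from the admissible block of type $(4,1)$ given by the contraction procedure. One *round*, starting from an admissible block $(z_i)$ of type $(k,M)$ with defect $\eta$, consists of four steps.

1. **Parameters.** Set $M^+=M+1$ if $4(M+1)^2\le k$, and $M^+=M$ otherwise. Set $M'=M$ in the sequential version and $M'=M^+$ in the parallel version. Let $k'$ be the largest integer such that $k'\le 2k$ and $\eta\le2^{-Mk'}$. Set $\delta=2^{-Mk'}$ and $m=M^2$.

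2. **Prediction.** Find the monic polynomial $P$ of degree $m$ that minimizes
$$\sum_{i=k-2m+1}^{k-m}\|P[z]_i\|^2+\delta^2\sum_{l=0}^{m-1}p_l^2. \tag{5}$$
Set $\hat z_i=z_i$ for $k-2m<i\le k$. Extend this sequence by the recurrence $P[\hat z]_i=0$ for $i>k-m$.

3. **Newton steps.** Set $z_i'=\mathcal N_i(\hat z_i)$ for $k'-2M'^2<i\le k'$.

4. **Test.** If $(z'_i)$ is an admissible block of type $(k',M')$, it becomes the current block, and the round is *accepted*. Otherwise the round is *rejected*, and the contraction procedure computes an admissible block of type $(k+1,M^+)$.

Admissibility of the old block gives

$$k+\lfloor k/M\rfloor\le k'\le2k. \tag{6}$$

In particular, the level increases in every round. If $M'=M+1$, then $\lfloor k/M\rfloor\ge4M+8$. So in all cases $k'-2M'^2\ge k-2M^2\geq k/2$, and the points $\hat z_i$ used in step 3 are defined.

Step 2 solves a linear system of size $m$ and does not evaluate $J$. The Newton steps in step 3 are independent of one another.

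After $j$ rounds, let $(k_j,M_j)$ be the type of the current block, and let $z^j$ be its point of index $k_j$. The output is $x^j=Jz^j$ and $v^j=Fz^j\in Tx^j$. Note that

$$\|z^j-\zeta_{k_j}\|\le2^{-2k_j}. \tag{7}$$

## 3 Global convergence

**Theorem 3.1.** *Suppose that $S\neq\emptyset$. In both versions, $x^j\to x^*$ strongly and $\|v^j\|\le(1+D)2^{-k_j}$.*

*For $0<\varepsilon\le1/2$, set $\kappa=(1+D)/\varepsilon$. Then $\|v^j\|\le\varepsilon$ is reached after $O(\kappa\log^{3/2}\kappa)$ evaluations of $J$ and $O(\log^2\kappa)$ Newton steps, with absolute constants.*

*Proof.* The first assertions follow from (7), Lemma 2.1 iii) and $k_j\to\infty$.

It suffices to reach the level $\bar k=\max\{4,\lceil\log_2\kappa\rceil\}$. This takes at most $\bar k$ rounds, each with at most $\bar k/2$ Newton steps. Each Newton step, with its test, evaluates $J$ twice.

Consider the contraction procedure for a type $(k,M)$. After $\nu$ iterations at index $i$, Lemma 2.1 gives $\|G_i(z)\|\le D\exp(-\nu2^{-i})$. The iteration therefore stops once

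$$\nu\ge2^i\big((M+2)k+\log(1+D)\big).$$

Since $M\le\sqrt k$, the whole block costs $O(2^k\bar k^{3/2})$ evaluations for $k\le\bar k$. The procedure is called at most once for each level $k\le\bar k$. The total is thus $O(2^{\bar k}\bar k^{3/2})$. □

Up to the logarithmic factor, this is the $O(1/\varepsilon)$ bound of Halpern's iteration [12].

## 4 Asymptotic convergence analysis

In this section, $S$ may be empty. We use two conditions.

**(H1)** There are an integer $q\ge1$, a number $R\ge1$ and vectors $c_l\in H$ with $\|c_l\|\le R^{l+1}$ such that, for all small $\lambda>0$,

$$\zeta(\lambda)=\sum_{l\ge0}c_l\,\lambda^{l/q-1}.$$

**(H2)** There are $\gamma\in(0,1]$ and $N\ge1$ such that, for all small $\lambda>0$ and all $z$ with $\|z-\zeta(\lambda)\|\le\lambda^N$,

$$\|Fz-F\zeta(\lambda)-W(z)(z-\zeta(\lambda))\|\le\lambda^{-N}\|z-\zeta(\lambda)\|^{1+\gamma}.$$

We first show that the sampled trajectory almost satisfies linear recurrences whose coefficients are bounded independently of their order.

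**Lemma 4.1.** *Assume (H1). There are $B\ge1$ and $i_0$ with the following property. For every $m\ge4q$, some monic polynomial $Q$ of degree $m$ satisfies*

$$|Q|\le B,\qquad\|Q[\zeta]_i\|\le2^{-im/(2q)}\quad\text{for all }i\ge i_0.$$

*Proof.* Take

$$Q(y)=\prod_{l=0}^{m-1}\big(y-2^{1-l/q}\big),\qquad B=\prod_{l\ge0}\big(1+2^{1-l/q}\big)<\infty .$$

Choose $i_0$ so that the expansion in (H1) holds for $\lambda\le\lambda_{i_0}$ and so that $2^{i_0/(4q)}\ge2BR^2$.

For $i\geq i_0$ we have $\zeta_i=\sum_lc_l(2^{1-l/q})^i$, and $Q$ annihilates the terms with $l<m$. Let $r_i$ be the sum of the other terms. Since $R2^{-i/q}\le1/2$ and $2^i\le2^{im/(4q)}$,

$$B\|r_i\|\le2BR\,2^i\big(R2^{-i/q}\big)^m\le\big(2BR^22^{-i/(4q)}\big)^m2^{-im/(2q)}\le2^{-im/(2q)}.$$

The last bound decreases with $i$, and $Q[\zeta]=Q[r]$. The result follows. □

The fitted polynomial $P$ need not be close to $Q$, and its roots need not lie in the unit disc. The next proof avoids both issues by working with the product $PQ$.

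**Lemma 4.2.** *Assume (H1). In every round with $M\ge8q$ and $k\ge2i_0$,*

$$\|\hat z_i-\zeta_i\|\le(4BM)^{k'}2^{-Mk'}\qquad\text{for }k-2m<i\le k'.$$

*Proof.* Let $Q$ be given by Lemma 4.1 for $m=M^2$. Every index $i>k-2m$ satisfies $i>k/2\ge k'/4$. For these indices,

$$\|Q[\zeta]_i\|\le2^{-k'M^2/(8q)}\le\delta .$$

Set $u_i=\hat z_i-\zeta_i$. On the $2m$ indices of the block, $\|u_i\|\le\eta\le\delta$. Hence $\|Q[z]_i\|\le2B\delta$ for the $m$ indices in (5). The value of (5) at $Q$ is therefore at most $4mB^2\delta^2+B^2\delta^2\le5B^2M^2\delta^2$.

Since $P$ minimizes (5), we deduce that

$$\|P[\hat z]_i\|\le3BM\delta\quad\text{for all }i>k-2m,\qquad|P|\le1+\sqrt m\,\sqrt5\,BM\le4BM^2 .$$

Here we used that $P[\hat z]_i=0$ for $i>k-m$. Consequently, for all $i>k-2m$,

$$\|(PQ)[u]_i\|=\big\|Q[P[\hat z]]_i-P[Q[\zeta]]_i\big\|\le3B^2M\delta+4BM^2\delta\le7B^2M^2\delta. \tag{8}$$

The polynomial $PQ$ is monic of degree $2m$, and $|PQ|\le4B^2M^2$. For $\nu\ge k$, let $U_\nu$ be the maximum of $\delta$ and of the norms $\|u_i\|$ with $k-2m<i\le\nu$. Then $U_k=\delta$. Inequality (8) with $i=\nu+1-2m$ gives

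$$\|u_{\nu+1}\|\le7B^2M^2\delta+4B^2M^2U_\nu\le(4BM)^2U_\nu .$$

Thus $U_{k'}\le(4BM)^{2(k'-k)}\delta$. Finally, $2(k'-k)\le k'$ by (6). □

**Lemma 4.3.** *Assume (H1) and (H2), and set*

$$A(M)=(1+\gamma)\big(M-\log_2(4BM)\big)-N-2 .$$

*There are $M_*$ and $k_*$ such that every round with $M\ge M_*$ and $k\ge k_*$ is accepted, and its new block has defect at most $2^{-A(M)k'}$.*

*Proof.* Since $A(M)/M\to1+\gamma$, we can choose $M_*\ge8q$ so that, for $M\ge M_*$,

$$M-\log_2(4BM)\ge N\qquad\text{and}\qquad A(M)\ge M+2.$$

Choose $k_*\ge2i_0$ so that (H2) applies to $\lambda_i$ for all $i>k_*/2$.

Let $i$ be an index of the new block. By Lemma 4.2, $\|\hat z_i-\zeta_i\|\le2^{-Nk'}\le\lambda_i^N$. Write $W=W(\hat z_i)$. From (4) and $G_i(\zeta_i)=0$,

$$\big((1-\lambda_i)W+\lambda_iI\big)(z_i'-\zeta_i)=-(1-\lambda_i)\big(F\hat z_i-F\zeta_i-W(\hat z_i-\zeta_i)\big). \tag{9}$$

Hence, by (3), (H2) and Lemma 4.2,

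$$2^i\|G_i(z_i')\|\le2^i\|z_i'-\zeta_i\|\le2^{(N+2)i}\|\hat z_i-\zeta_i\|^{1+\gamma}\le2^{-A(M)k'} .$$

Since $A(M)\ge M'+1$, the block is admissible. □

We measure the error after $j$ rounds by

$$e_j=\begin{cases}\|x^j-x^*\|+\|v^j\|&\text{if }S\ne\emptyset,\\ \|v^j-v^*\|&\text{if }S=\emptyset.\end{cases}$$

**Theorem 4.4.** *Assume (H1) and (H2). Then only finitely many rounds are rejected, and the following properties hold.*

*i) The sequential version reaches $e_j\le\varepsilon$ with $O(\log\log(1/\varepsilon))$ Newton steps and evaluations of $J$, as $\varepsilon\to0$.*

*ii) In the parallel version, round $j$ contains at most $2(j+1)^2$ independent Newton steps. For every $\rho\in(1,1+\gamma)$, we have $e_j\le2^{-\rho^j}$ for all large $j$. Thus the R-order is at least $1+\gamma$.*

*Proof.* The sequence $M_j$ is nondecreasing, and $k_j\to\infty$. Suppose that infinitely many rounds are rejected. A rejection increases $M$ whenever $4(M+1)^2\le k$, so $M_j$ cannot remain bounded. But then Lemma 4.3 shows that all late rounds are accepted, a contradiction. In particular, the contraction procedure has a finite total cost.

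Next, we claim that

$$e_j\le C\,2^{-k_j/q} \tag{10}$$

for some constant $C$. If $S\ne\emptyset$, then (H1) and Lemma 2.1 iii) give $\|\zeta(\lambda)-x^*\|=O(\lambda^{1/q})$. In all cases, (H1) and Lemma 2.1 ii) show that $F\zeta(\lambda)$ is a convergent power series in $\lambda^{1/q}$. So $\|F\zeta(\lambda)-v^*\|=O(\lambda^{1/q})$, by Lemma 2.1 iv). The claim follows from (7), since $J$ and $F$ are nonexpansive.

i) After the last rejection, $M_j$ equals a constant $M$. Each round then takes $2M^2$ Newton steps. By (6), $k_{j+1}\ge(1+\frac1{2M})k_j$. We conclude with (10).

ii) Here $M_j\to\infty$ and $M_j\le j+1$, which gives the bound on the number of steps. For large $j$, Lemma 4.3 bounds the defect after $j+1$ rounds by $2^{-A(M_j)k_{j+1}}$. The choice of $k'$ in the next round then gives

$$k_{j+2}\ge\min\Big\{2,\frac{A(M_j)}{M_j+1}\Big\}\,k_{j+1}-1 .$$

Hence $\liminf k_{j+1}/k_j\ge1+\gamma$, and we conclude again with (10). □

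## 5 The case of a subanalytic operator

We call a set or a map *definable* if it is globally subanalytic. Semialgebraic sets and bounded subanalytic subsets of $\mathbb R^n$ are definable. Any set described by a first-order formula over definable sets is definable. We use four known facts; see [8] for (a)–(c), and [4] for (d).

(a) A bounded definable function on $(0,1]$ is, near $0$, a convergent power series in $\lambda^{1/q}$ for some integer $q\geq1$. Every definable function on $(0,1]$ is $O(\lambda^{-N})$ as $\lambda\to0$, for some $N$.

(b) For a definable function $\omega$ on $(0,1]^2$, there is a finite set $\mathcal A\subset\mathbb Q$ with the following property. For each $\lambda$, either $\omega(\lambda,\cdot)$ vanishes near $0$, or $\omega(\lambda,r)\sim c\,r^\alpha$ as $r\to0$, with $c=c(\lambda)\ne0$ and $\alpha=\alpha(\lambda)\in\mathcal A$.

(c) For a definable family of functions of one variable, there is an integer $N_0$ such that, after removal of at most $N_0$ points, each function is differentiable with a monotone derivative on each remaining interval.

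(d) A locally Lipschitz definable map $F$ on an open set is semismooth: at each point $z$,

$$\sup_{V\in\partial F(z+h)}\|F(z+h)-Fz-Vh\|=o(\|h\|). \tag{11}$$

We say that $F$ is *semismooth of order* $\gamma_0\in(0,1]$ if, at each point $z$, the left side of (11) is $O(\|h\|^{1+\gamma_0})$. The constant may depend on $z$. This property holds for $F$ if and only if it holds for $J$.

**Proposition 5.1.** *Let $H=\mathbb R^n$. Suppose either that the graph of $T$ is subanalytic and $S\ne\emptyset$, or that the graph of $T$ is semialgebraic. Then (H1) holds, and (H2) holds with constants that are valid for all choices of $W(z)\in\partial F(z)$. If $F$ is semismooth of order $\gamma_0$, one can take $\gamma\ge\gamma_0$.*

*Proof.* The graph of $F$ is the image of the graph of $T$ under the linear isomorphism $(x,v)\mapsto(x+v,v)$. Let $\Omega$ be the open ball with center $a$ and radius $D+2$ in the first case, and let $\Omega=\mathbb R^n$ in the second. Then $F$ and $\partial F$ are definable on $\Omega$. Moreover, $\Omega$ contains the closed unit ball around each $\zeta(\lambda)$.

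The curve $\zeta$ is definable, since $\zeta(\lambda)$ is the only zero of $G_\lambda$ in $\Omega$. By Lemma 2.1 ii) and iv), $\lambda\zeta(\lambda)$ is bounded. Fact (a), applied to its coordinates, gives (H1).

For $\lambda,r\in(0,1]$, define

$$\omega(\lambda,r)=\sup\Big\{\frac{\|F(\zeta(\lambda)+h)-F\zeta(\lambda)-Vh\|}{\|h\|}\ :\ 0<\|h\|\le r,\ V\in\partial F(\zeta(\lambda)+h)\Big\}.$$

This function is definable and bounded by $2$. By (d), it tends to $0$ with $r$ for each fixed $\lambda$. Hence the finitely many exponents $\alpha(\lambda)$ in (b) are positive. They are at least $\gamma_0$ if $F$ is semismooth of order $\gamma_0$.

Let $\gamma$ be the minimum of $1$ and of these exponents. It is a positive rational number. The function

$$\Lambda(\lambda)=\sup_{0<r\le1}r^{-\gamma}\omega(\lambda,r)$$

is therefore definable, and it is finite for every $\lambda$. By (a), there is $N\ge1$ such that $\Lambda(\lambda)\le\lambda^{-N}$ for small $\lambda$. This gives (H2). □

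Combining Proposition 5.1 with Theorem 4.4 gives the main result.

**Theorem 5.2.** *Let $T$ be a maximal monotone operator on $\mathbb R^n$ with a subanalytic graph and at least one zero. Let $a\in\mathbb R^n$, and let $W(z)\in\partial F(z)$ be any selection.*

*i) The sequential version reaches $\|x^j-x^*\|+\|v^j\|\le\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations of $J$ and $W$ and solutions of linear systems. The constant may depend on $T$, $a$ and $W$.*

*ii) In the parallel version, $(x^j,v^j)\to(x^*,0)$ with R-order at least $1+\gamma$ per round, for some $\gamma>0$. If $J$ is semismooth of order $\gamma_0$, the R-order is at least $1+\gamma_0$.*

*iii) If $T$ is semialgebraic and has no zero, the same conclusions hold for the error $\|v^j-v^*\|$.*

Theorem 4.4 also applies in infinite dimension.

**Proposition 5.3.** *Let $H$ be any Hilbert space, and let $S\neq\emptyset$. Suppose that $F$ is real analytic near $x^*$, that $W=F'$ near $x^*$, and that $L=F'(x^*)$ is a Fredholm operator. Then (H1) holds, and (H2) holds with $\gamma=1$.*

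*Proof.* Condition (H2) holds because $F'$ is Lipschitz near $x^*$ and $\zeta(\lambda)\to x^*$.

For (H1), we use a Lyapunov–Schmidt reduction. Write $z=x^*+u+w$, with $u\in\ker L$ and $w\perp\ker L$. Let $\Pi$ be the orthogonal projection onto the range of $L$, which is closed. By the analytic implicit function theorem, near $(u,w,\lambda)=0$ the equation $\Pi G_\lambda(z)=0$ is equivalent to $w=\varphi(u,\lambda)$, with $\varphi$ analytic. What remains is

$$(I-\Pi)G_\lambda(x^*+u+\varphi(u,\lambda))=0,$$

a finite system of analytic equations in finitely many variables.

Fix a small closed ball around $0$ in $\ker L$. For small $\lambda>0$, this system has exactly one solution $u(\lambda)$ in the ball, because $G_\lambda$ has exactly one zero and $\zeta(\lambda)\to x^*$. So $u$ is definable near $0$, and it tends to $0$. By (a), $u(\sigma^q)$ extends analytically to $\sigma=0$ for some $q$. The same is then true of $\zeta(\sigma^q)=x^*+u(\sigma^q)+\varphi(u(\sigma^q),\sigma^q)$. □

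The hypotheses on $F$ hold when $T$ is analytic and $T'(x^*)$ is Fredholm, since $F'(x^*)=T'(x^*)(I+T'(x^*))^{-1}$. An example is the operator $u\mapsto-\Delta u-\mu_1u+u^3$ on a bounded domain of $\mathbb R^3$, regarded as a map from $H_0^1$ to itself through the Riesz isomorphism. Here $\mu_1$ is the first Dirichlet eigenvalue, so the derivative at the zero $u=0$ is singular.

## 6 A version without Jacobians

Let $H=\mathbb R^n$, with standard basis $b_1,\dots,b_n$. We modify step 3 as follows. For each index $i$, draw $\xi$ uniformly in $[0,1]^n$, independently of all other draws, and set $y=\hat z_i+\delta\xi$. Let $\widetilde W$ be the matrix with columns

$$\delta^{-3}\big(F(y+\delta^3b_l)-Fy\big),\qquad l=1,\dots,n.$$

Let $z_i'$ be the result of the step (4) from $y$, with $\widetilde W$ in place of $W(y)$. If the linear system is singular, set $z_i'=y$.

This variant only evaluates $J$. Theorem 3.1 remains valid, with $n$ more evaluations for each Newton step.

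**Theorem 6.1.** *Under the assumptions of Proposition 5.1, the conclusions of Theorem 5.2 hold almost surely for this variant. The constants may depend on the draws.*

*Proof.* Consider the rounds in which $M$ and $k$ exceed large fixed thresholds. By Lemma 4.2, all the points at which step 3 can then evaluate $F$ lie in $\Omega$.

Let $\phi$ be a component of $F$, restricted to a segment in $\Omega$ parallel to $b_l$. We have $|\phi'|\le1$. By (c), the total variation of $\phi'$ is bounded by a constant $V_0$ that does not depend on the segment. Hence

$$\int_0^\delta\Big|\frac{\phi(t+h)-\phi(t)}h-\phi'(t)\Big|\,dt\le\frac1h\int_0^h\!\!\int_0^\delta|\phi'(t+s)-\phi'(t)|\,dt\,ds\le V_0h .$$

Take $h=\delta^3$, and note that $F$ is almost surely differentiable at $y$. Conditionally on the past, each entry of $\widetilde W-F'(y)$ has expected absolute value at most $V_0\delta^2$. By Markov's inequality, the event $\|\widetilde W-F'(y)\|>\delta$ has conditional probability at most $n^2V_0\delta\le n^2V_02^{-k}$.

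At most one round starts at each level $k$, and it makes at most $k$ draws. The expected number of these events is therefore finite. So, almost surely, only finitely many occur.

Now consider a round in which none occurs, and set

$$\bar e=2^{k'}(4BM)^{k'}2^{-Mk'}.$$

For large thresholds, we have $\|y-\zeta_i\|\le\bar e\le\lambda_i^N$ and $\delta\le\min\{\bar e,\lambda_i/2\}$. Since $F'(y)$ is monotone, $(1-\lambda_i)\widetilde W+\lambda_iI$ has an inverse of norm at most $2^{i+1}$. Since $F'(y)\in\partial F(y)$, identity (9) and (H2) give

$$\|z_i'-\zeta_i\|\le2^{i+1}\big(2^{Ni}\bar e^{\,1+\gamma}+\delta\bar e\big)\le4\cdot2^{(N+1)i}\,\bar e^{\,1+\gamma}.$$

Thus Lemma 4.3 holds for these rounds with $A(M)-3$ in place of $A(M)$. The proof of Theorem 4.4 uses only that $A(M)/M\to1+\gamma$. It therefore applies after the last exceptional event. □

## 7 Example: smoothness is not enough

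The following construction adapts the classical adversary argument for bisection; see [21].

**Proposition 7.1.** *Consider a deterministic method that chooses points $y_0,y_1,\dots\in\mathbb R$, where $y_\nu$ depends only on the germs of $F$ at $y_0,\dots,y_{\nu-1}$. There is a maximal monotone operator on $\mathbb R$, with exactly one zero and a $C^\infty$ resolvent, such that*

$$|Fy_\nu|\ge\frac c{(\nu+2)!}\qquad\text{for all }\nu,$$

*where $c>0$ is an absolute constant.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\theta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Set $h_\nu=c/(\nu+1)!$ and $I_0=[0,1]$. Define $F=-h_0$ on $(-\infty,0]$ and $F=h_0$ on $[1,\infty)$.

Suppose that $I_\nu$ is a closed interval of length $5^{-\nu}$ containing none of $y_0,\dots,y_{\nu-1}$, and that $F$ is defined outside its interior. Then $y_\nu$ is determined. Choose for $I_{\nu+1}$ the second or the fourth closed fifth of $I_\nu$, so that $y_\nu\notin I_{\nu+1}$. On the two remaining pieces of $I_\nu$, define $F$ by rescaled copies of $\theta$. They run from $-h_\nu$ to $-h_{\nu+1}$ on the left, and from $h_{\nu+1}$ to $h_\nu$ on the right. Finally, set $F=0$ at the common point of all the intervals.

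On the pieces defined at stage $\nu$,

$$|F^{(l)}|\le h_\nu5^{(\nu+1)l}\max|\theta^{(l)}|,$$

which tends to $0$ as $\nu\to\infty$ for each $l$. Hence $F$ is $C^\infty$, and $0\le F'\le1$ if $c$ is small. So $I-F$ is firmly nonexpansive, and it is the resolvent of a maximal monotone operator. By construction, $F$ has exactly one zero and $|Fy_\nu|\ge h_{\nu+1}$. □

On this operator, the method needs at least $(1-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations to produce a point with residual at most $\varepsilon$.

## 8 Application: conic and semidefinite programming

Let $K$ be a closed convex semialgebraic cone in a Euclidean space, with dual cone $K^*$. Let $\mathcal L$ be a linear subspace, and let $b,c$ be given vectors. Consider the problem

$$\min\{\langle c,y\rangle:\ y\in(b+\mathcal L)\cap K\}. \tag{12}$$

A pair $(y,s)\in K\times K^*$ is *complementary* if $\langle y,s\rangle=0$. It is a *Karush–Kuhn–Tucker (KKT) pair* if, in addition, $y\in b+\mathcal L$ and $s\in c+\mathcal L^\perp$.

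By Moreau's decomposition, the complementary pairs are parametrized by the Lipschitz maps

$$y(z)=\operatorname{proj}_Kz,\qquad s(z)=y(z)-z .$$

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$, and set

$$Fz=\Pi^\perp(y(z)-b)+\Pi(c-s(z)).$$

This is the Douglas–Rachford residual of (12); see [9]. Its norm measures the infeasibility of the pair:

$$\|Fz\|^2=\operatorname{dist}(y(z),b+\mathcal L)^2+\operatorname{dist}(s(z),c+\mathcal L^\perp)^2 .$$

Up to an additive constant, $2F-I=(\Pi^\perp-\Pi)(2\operatorname{proj}_K-I)$, which is nonexpansive. Hence $I-F$ is the resolvent of a semialgebraic maximal monotone operator, whose zeros correspond to the KKT pairs. Moreover,

$$\partial F(z)=\Pi+(\Pi^\perp-\Pi)\,\partial\operatorname{proj}_K(z).$$

**Corollary 8.1.** *Apply the algorithm to this map $F$, from any starting point.*

*i) If (12) has a KKT pair, then $(y(z^j),s(z^j))$ converges to a KKT pair. The sequential version comes within $\varepsilon$ of it with $O(\log\log(1/\varepsilon))$ projections onto $K$ and Newton steps. The constant depends on the instance and the run.*

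*ii) If, in addition, $K$ is the cone of positive semidefinite matrices, then the parallel version converges with R-order at least two per round.*

*iii) If (12) has no KKT pair, then $\|Fz^j\|$ tends, at the same rates, to the infimum of the infeasibility over all complementary pairs.*

*Proof.* Apply Theorem 5.2. When a KKT pair exists, $z^j=x^j+v^j$ gives $\|z^j-x^*\|\le e_j$, and the maps $y(\cdot)$ and $s(\cdot)$ are Lipschitz. This proves i). The projection onto the semidefinite cone is semismooth of order one [24], and so is $F$. This proves ii). For iii), the ranges of $F$ and $T$ coincide, so that $\|v^*\|=\inf_z\|Fz\|$. □

Corollary 8.1 assumes neither a Slater point, nor strict complementarity, nor primal or dual nondegeneracy.
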